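# A Load-Noise Comparison Theorem for Multi-Stage Stochastic Unit Commitment

Claude

*Autonomous unpublished manuscript*

Day-ahead decisions in power systems are usually evaluated with a convex relaxation of unit commitment. Under uncertainty, the error of the relaxation can grow with the number of generators. We show that this error is bounded by the sensitivity of the relaxation to demand. We consider $n$ heterogeneous generators with finite state and action sets and bounded outputs and costs. They evolve independently given a common exogenous process and are linked by a fixed number of balance conditions per period, with convex Lipschitz penalties. We prove that the optimal cost over $T$ periods is at most the cost of the generator-wise relaxation with Gaussian white noise added to demand, plus $O(T)$. Noise with standard deviation of order $\sqrt{nT}\min\{\sqrt T,\log^{3/2}(2nT)\}$ suffices, and an example with random outages shows that order $\sqrt{nT}$ is necessary. Demand may have any serial dependence, and no nondegeneracy is assumed. We apply the result to day-ahead scheduling with one balance condition per period, a Gaussian baseline load, and integrable load shifts independent of that load. For a fixed horizon, if the baseline forecast error is of order $n$ in every direction, the relaxation yields a schedule whose loss is bounded independently of $n$.

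*Key words:* Stochastic Unit Commitment, Demand Response, Weakly Coupled Dynamic Programs, Duality Gap, Dependent Rounding

## 1. Introduction

An operator who schedules demand side resources (DSRs) a day ahead must anticipate how the generators will be run on the next day. The manuscript *Day-Ahead Scheduling of Demand Side Resources with Load-Shifting* (OPRE-2013-04-158), which we call the source, models this as a multi-stage unit commitment problem with correlated load and random load shifts. Its global convergence results require convexity, which binary commitments destroy. Its computed optimality gaps are below 0.2% on deterministic instances and between 1.6% and 3.9% on stochastic ones. How much is lost by convexifying the generators under uncertainty is left open.

For deterministic demand, the Shapley–Folkman lemma bounds the loss by the cost of about $T$ generators. Under uncertainty, every history carries its own balance condition, and this argument fails. Sampling the generators independently from a relaxed solution leaves an imbalance of order $\sqrt n$ in every period.

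Random load shifts suggest another approach. A fleet that is prepared to follow a random disturbance of demand has flexibility to spare if the disturbance never occurs. We use this flexibility to cancel the errors caused by rounding and outages. Let $V$ be the true optimal cost, and let $\bar V(\tau)$ be the relaxed cost when white noise of standard deviation $\tau$ is added to demand. For the bounded, finite-state generators and penalized balance conditions of Section 4, we prove

$$\bar V(0)\le V\le \bar V(\tau)+O(T),\qquad \tau=O\Big(\sqrt{nT}\,\min\{\sqrt T,\log^{3/2}(2nT)\}\Big).$$

Both bounds come from the same convex program, with different right-hand sides.

The paper makes three contributions. The first is this comparison, with an example showing that the noise level is optimal up to the factor in braces. The second is a pair of policies that prove it. One of them preserves the entire trajectory distribution of every generator. The third concerns day-ahead scheduling. For a fixed horizon and Gaussian baseline errors that grow in proportion to the fleet, the relaxation error stays bounded as the fleet grows. This holds even if the operator cannot observe the load shifts separately.

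Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the model. Section 5 contains the main results, Section 6 applies them to DSR scheduling, and Section 7 concludes. Notation and proofs are in the appendix.

## 2. Literature Review

We discuss guarantees for relaxations in Subsection 2.1 and the techniques that we borrow in Subsection 2.2.

### 2.1. Unit Commitment and Weakly Coupled Models

For *deterministic* separable problems, Aubin and Ekeland (1976) bound the duality gap using the Shapley–Folkman lemma. Bertsekas et al. (1983) obtain such a bound for unit commitment.

For *stochastic* problems, Takriti and Birge (2000) give a bound that depends on the number of branching points of the scenario tree. Dentcheva and Römisch (2004) compare the gaps of different decompositions. Ramakrishnan and Luedtke (2018) and Brown and Smith (2025) decompose multi-stage unit commitment by generator, treating it as a weakly coupled dynamic program in the sense of Adelman and Mersereau (2008). For such programs with a shared exogenous signal, Brown and Zhang (2022) obtain a gap of order $\sqrt n$.

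*Bounded* gaps are known under additional structure. Zhang and Frazier (2021), Gast et al. (2024), and Brown and Zhang (2025) assume nondegeneracy of the relaxed solution. Hong et al. (2026) treat average rewards and review extensions to heterogeneous systems. Bonnans et al. (2023) assume a smooth coupling cost. Closest in spirit are Yan et al. (2024), who control degenerate restless bandits with identical arms through a program with Gaussian noise in the state dynamics. We perturb only the demand and obtain an inequality for every finite $n$, with constants that do not depend on the generators' state spaces. We are not aware of an earlier inequality of this form.

### 2.2. Solution Approaches

Adding a signal in order to average out a nonlinearity is known as *dither* (Zames and Shneydor 1976). In our setting the signal is only simulated.

Within a period we use *dependent rounding*, as in Srinivasan (2001) and Deville and Tillé (2004). It balances the current period but disturbs later ones, and repairing that disturbance is our main task. Our second policy broadcasts a signal that biases local randomization, an idea used for flexible loads by Meyn et al. (2015). Its analysis uses the noise-stability norm of discrete Fourier analysis (O'Donnell 2014), the stopping-time argument behind the John–Nirenberg inequality, and the standard decomposition of regret into reduced costs.

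## 3. Problem Description

The operator fixes a DSR schedule before the operating day. Dispatching a DSR lowers the load in one period and moves random fractions of it to earlier and later periods. During the day, the operator observes demand and the generator states, commits and dispatches the generators, and pays a penalty for any imbalance.

We compare this system with a relaxed one, in which each generator randomizes on its own and only expected outputs enter the balance. The expectation is conditional on the exogenous history, so the relaxed operator still has no knowledge of the future. The lower bound in the source additionally reveals future demand. Our guarantees do not apply to that bound.

## 4. Model

Subsection 4.1 defines the operating problem, Subsection 4.2 its relaxation, and Subsection 4.3 the day-ahead problem.

### 4.1. Stochastic Unit Commitment Model

**Information.** An exogenous process $\omega=(\omega_1,\dots,\omega_T)$ takes values in standard Borel spaces and has an arbitrary law. Demand $L_t\in\mathbb R^d$ is an integrable function of $\omega_1,\dots,\omega_t$. We call a pair $(t,j)$ with $1\le j\le d$ a *row*. A single energy balance corresponds to $d=1$. Further rows can represent zones or reserve requirements.

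**States and Actions.** Each of the $n$ generators has its own finite state set and finite nonempty sets of feasible actions. States can record output levels, up and downtimes, notification times, stored energy, and outages. In period $t$, first $\omega_t$ is revealed, then the generator states are drawn and observed, and then the actions are chosen.

**Transitions.** The law of a generator's state is determined by its previous state and action and by $\omega_1,\dots,\omega_t$. Given $\omega$ and the past, the new states are independent across generators.

**Objective Function.** The state and action of generator $i$, together with $\omega_1,\dots,\omega_t$, determine its output $g_{i,t}$ and cost $C_{i,t}$. All data are measurable. The optimal expected cost is

$$V=\inf\ \mathbb E\sum_{t=1}^T\Big[\sum_{i=1}^n C_{i,t}+h_t\Big(L_t-\sum_{i=1}^n g_{i,t}\Big)\Big],$$

where the infimum is over nonanticipative, possibly randomized, operating policies.

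ASSUMPTION 1. *Outputs lie in $[0,1]^d$. For some $c>0$, we have $|C_{i,t}|\le c$, and each $h_t:\mathbb R^d\to\mathbb R$ is convex and $c$-Lipschitz in the maximum norm.*

The assumption is in force throughout. As in the source, imbalances are penalized. Unlike the source, we also penalize reserve shortfalls instead of imposing a chance constraint.

### 4.2. Relaxed Model

A *local policy* for a generator uses only the exogenous history, its own history, and private randomness. A *plan* consists of one local policy per generator. Its cost is

$$\mathbb E\sum_{t=1}^T\Big[\sum_{i=1}^n C_{i,t}+h_t\Big(L_t-\sum_{i=1}^n\mathbb E[g_{i,t}\mid\omega]\Big)\Big].\tag{1}$$

Let $\bar V$ be the infimum of (1). This problem is convex, because local policies can be mixed. It is the primal form of the Lagrangian relaxation with history-dependent prices.

Now let $N\in\mathbb R^{dT}$ be standard Gaussian and independent of $\omega$. The *$\tau$-dithered relaxation* is (1) with exogenous process $(\omega_t,N_t)$ and demand $L_t+\tau N_t$. The generator data are unchanged. We denote its optimal value by $\bar V(\tau)$.

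PROPOSITION 1. *We have $\bar V(0)=\bar V\le V$, and $\bar V(\tau)$ is convex and nondecreasing for $\tau\ge0$.*

### 4.3. Integrated Model

For the day-ahead problem we take $d=1$ and generator data that do not depend on $\omega$. Independent outages are still allowed. A DSR schedule $z$ lies in a box, has linear cost $C^D(z)$, and results in demand

$$L(z)=G-Hz.$$

The baseline $G\in\mathbb R^T$ is Gaussian with mean $m$ and covariance $\Sigma$. We assume $\Sigma\succeq\sigma^2I$ with $\sigma>0$, and set $s^2=\max_t\Sigma_{tt}$. The random matrix $H$ contains the load reductions and shifts. It is integrable and independent of $G$, and otherwise arbitrary.

In the *unmetered* regime, which is that of the source, the operator observes $\omega_t=L_t(z)$. The information then depends on the schedule. In the *metered* regime, $\omega_t$ consists of $G_t$ and row $t$ of $H$. In either regime, let $J(z)$ and $\bar J(z)$ be $C^D(z)$ plus the values $V$ and $\bar V$, respectively, for demand $L(z)$.

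## 5. Solution Approach

Subsection 5.1 states the comparison theorem. Subsections 5.2 and 5.3 give the two policies behind it, and Subsection 5.4 gives lower bounds. The symbol $K_d$ denotes a sufficiently large constant that depends only on $d$.

### 5.1. Comparison with the Dithered Relaxation

THEOREM 1 **(Load-Noise Comparison).** *If*

$$\tau\ge K_d\sqrt{nT}\,\min\big\{\sqrt T,\ \log^{3/2}(2nT)\big\},$$

*then*

$$\bar V(0)\ \le\ V\ \le\ \bar V(\tau)+(2d+1)\,cT.$$

Thus every bound on the sensitivity $\bar V(\tau)-\bar V(0)$ is a bound on the duality gap. For fixed $T$, a sensitivity of order $\tau$ gives the familiar gap of order $\sqrt n$. A sensitivity of order $\tau^2/n$ gives a bounded gap.

### 5.2. Rounding That Preserves Trajectory Distributions

THEOREM 2 **(Exact Marginals).** *Let $\tau\ge K_dT\sqrt{n+\log T}$. For every plan of the $\tau$-dithered relaxation, there is an operating policy for the original system with the following properties.*

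1. *For each generator, the joint law of $\omega$ and its state-action trajectory is the same as under the plan.*
2. *The expected imbalance penalty exceeds that of the plan by at most $c(dT+1)$.*

Any requirement on the distribution of a single generator's operation therefore carries over from the plan. Examples are limits on expected emissions or on the probability of frequent starts.

The proof replaces the noise by $2nT$ random spikes. It resolves the generators' randomness in $2nT$ steps, each involving at most $d+1$ generators. After each step, the other generators simulate one spike with a biased sign. The bias solves a block triangular linear system, so it can be computed without anticipation. It also has mean zero, so no trajectory distribution changes.

### 5.3. Feedback Policy for Long Horizons

Theorem 2 spends noise anew in every period. However, the randomness resolved over the whole day can contribute only a bounded variance to any one output of a generator. Our second policy exploits this fact.

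THEOREM 3 **(Feedback).** *If $\tau\ge K_d\sqrt{nT}\log^{3/2}(2nT)$, then $V\le\bar V(\tau)+c(2dT+1)$.*

Each generator follows a dithered plan with its own simulated noise. In every period, the operator biases this noise by less than $1/\sqrt T$ to cancel the current error. The difficulty is that future biases depend on past errors. We therefore track the error as a function of all future noise values, in a norm that a small bias expands only to second order.

### 5.4. Lower Bounds

PROPOSITION 2. *Let $d=1$ and $h_t=c|\cdot|$.*

1. *For every $T$ and $n\ge T^2$, there is an instance with $2n$ generators, half of them subject to random outages, such that $V-\bar V(\tau)\ge cT\sqrt n/20$ for all $0\le\tau\le\sqrt{nT}/7$.*
2. *For every $T$ and even $n$, there is an instance with $V=cT/2$ such that $\bar V(\tau)\to0$ as $n\to\infty$ with $T$ fixed and $\tau=O(\sqrt n)$.*
3. *For $T=1$ and $\sigma\ge\sqrt n$, there is an instance with random outages and Gaussian demand of variance $\sigma^2$ such that $V-\bar V\ge cn/(70\sigma)$.*

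By Part 1, the noise level in Theorem 1 has the optimal order in $n$ for fixed $T$. For $n\ge T^2$, it is also optimal jointly in $n$ and $T$ up to a factor $\log^{3/2}(2nT)$. By Part 2, an additive term of order $cT$ is necessary. Part 3 is used in the next section.

## 6. Results for Day-Ahead Scheduling

If demand already contains Gaussian noise of variance $\sigma^2$, dither increases this variance by the fraction $\tau^2/\sigma^2$. Its cost is then of second order in $\tau$.

COROLLARY 1. *In the model of Subsection 4.3, the following hold for every schedule $z$, with an absolute constant $K$.*

1. *In both regimes,*
$$0\le J(z)-\bar J(z)\le Kc\Big(T+\frac{T^3n}{\sigma}+\frac{T^{7/2}n^2}{\sigma^2}\Big).$$
2. *In the metered regime, $\bar J$ is convex and*
$$0\le J(z)-\bar J(z)\le Kc\Big(T+\frac{T^3n\,s}{\sigma^2}\Big).$$

*A minimizer of $\bar J$ is optimal for $J$ up to the same bounds.*

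Suppose that the system grows while the nonsingular correlation matrix and the coefficients of variation of the baseline stay fixed. Then $\sigma$ is proportional to $n$, and for fixed $T$ the loss is bounded independently of $n$. The relative loss is $O(1/n)$ whenever total cost is of order $n$. The bound does not depend on the distribution of the load shifts.

For fixed $T$ and $s=O(\sigma)$, Part 2 gives a gap of $O(1+n/\sigma)$. Proposition 2(3) shows that this rate cannot be improved for $\sqrt n\le\sigma\le n$. We do not claim that $\bar J$ is convex in the unmetered regime.

## 7. Conclusion

Under Assumption 1, indivisibility and independent outages together cost no more than additional demand noise in the convex relaxation, apart from a term of order $T$. This reduces the duality gap of a weakly coupled dynamic program to a sensitivity question about a convex program. For day-ahead scheduling over a fixed horizon, with Gaussian errors proportional to system size, the gap is bounded.

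The results are structural. We give no polynomial running time, and the constants are too large to certify the numerical instances of the source. It remains open whether noise of order exactly $\sqrt{nT}$ always suffices, and whether less is needed when there are no outages.

## Appendix. Notation

| Symbol | Meaning |
|---|---|
| $n,\ T,\ d$ | numbers of generators, periods, and rows per period |
| $\omega,\ L,\ N$ | exogenous process, demand, Gaussian white noise |
| $g_{i,t},\ C_{i,t},\ h_t$ | output, generator cost, imbalance penalty |
| $c$ | bound on generator costs and penalty slopes |
| $V,\ \bar V,\ \bar V(\tau)$ | true, relaxed, and dithered optimal costs |
| $J,\ \bar J$ | true and relaxed day-ahead objectives |

## EC.1. Model Details

**Private simulation.** Every local policy can be written as a distribution over actions given the generator's own history and the exogenous history. To do so, we average over the private randomness conditionally on these histories.

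Suppose that a plan is designed for an exogenous process $\omega'$ with demand $L'$. Suppose also that $\omega'$ can be generated from $\omega$ without anticipation and without changing the generator data. Let each generator simulate its own copy of $\omega'$ and follow the plan. Expected generator costs are unchanged. If $b'$ is the imbalance of the original plan, the new plan has imbalance

$$\mathbb E[b'\mid\omega]+\big(L-\mathbb E[L'\mid\omega]\big).$$

By Jensen's inequality, its cost exceeds that of the original plan by at most

$$c\sum_t\mathbb E\big\|L_t-\mathbb E[L'_t\mid\omega]\big\|_\infty.\tag{EC.1}$$

LEMMA EC.1 **(Dependent Rounding).** *For $i=1,\dots,n$, let $q_i$ be a distribution on a finite set of choices with outputs in $[0,1]^d$. There is a sequence of $n$ random steps after which every $q_i$ is a point mass. Each step changes at most $d+1$ of the distributions and preserves each in conditional expectation. The final total output differs from the initial expected total by at most $d$ in the maximum norm.*

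*Proof.* While more than $d$ distributions are not point masses, select $d+1$ of them. Consider the polytope of all tuples of $d+1$ distributions on the same choices with the same expected total output. It is defined by nonnegativity and $2d+1$ equations. A vertex therefore has at most $2d+1$ nonzero entries, so one of its distributions is a point mass. Write the current tuple as a convex combination of vertices and sample a vertex.

When at most $d$ distributions remain, sample them all in one step. Only this step changes the expected total, and it does so by at most $d$. At most $n$ steps have been used, and we add empty steps if needed. ∎

The vertex decomposition can be made by a fixed finite algorithm, so it is measurable in the data.

## EC.2. Proofs of Theorems

### Proof of Theorem 1

The lower bound is Proposition 1. If $n\ge\log T$, then $T\sqrt{n+\log T}\le T\sqrt{2n}$, and we use whichever of Theorems 2 and 3 has the smaller threshold. If $n<\log T$, then $\log^{3/2}(2nT)=O(\sqrt T)$, and Theorem 3 suffices. Both additive terms are at most $(2d+1)cT$. ∎

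### Proof of Theorem 2

**Step 1: Spikes.** Set $R=dT$, $M=2nT$, and $\Delta=2(d+1)R$. The policy runs in $M$ steps. Each period has $n$ *state steps*, which process the new generator states one at a time. These are followed by the $n$ *action steps* of Lemma EC.1. The rows of period $t$ are *open* until its state steps are complete, and *closed* afterwards.

A *configuration* $y$ is a finite multiset of signed rows, called spikes. Its load $D(y)\in\mathbb R^R$ equals, in each row, $\Delta$ times the sum of the signs in that row. At a given step, let $y^{\rho,\pm}$ be $y$ with one spike of sign $\pm$ added in row $\rho$ if $\rho$ is open. Let $y^{\rho,\pm}=y$ if $\rho$ is closed. The averaging operator of step $k$ is

$$(S_kf)(y)=\frac1{2R}\sum_{\rho,\pm}f(y^{\rho,\pm}).$$

Let $Y$ be obtained from the empty configuration by making one independent uniform addition for each step. Then

$$(S_M\cdots S_1f)(\emptyset)=\mathbb Ef(Y).$$

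**Step 2: A plan that responds to spikes.** Put $\kappa=2\tau^2/(\pi\Delta^2)$. From a configuration, generate $N$ row by row, using fresh standard Gaussians $Z_j$. If row $\rho$ contains $\ell\le\kappa$ spikes with signs $\epsilon_1,\dots,\epsilon_\ell$, set

$$N_\rho=\kappa^{-1/2}\Big(\sum_{j=1}^\ell\epsilon_j|Z_j|+\sqrt{\kappa-\ell}\,Z_0\Big).$$

If $\ell>\kappa$, set $N_\rho=Z_0$.

Given the row counts of $Y$, its signs are independent and fair. Hence $N$ is standard Gaussian. Moreover, $\mathbb E[\tau N_\rho\mid Y]=D_\rho(Y)$ whenever $\ell\le\kappa$.

Each count is a sum of independent indicators with total mean at most $2n$. Applying Markov's inequality to $e^\ell$ gives $\mathbb P(\ell>\kappa)\le e^{4n-\kappa}$. By (EC.1), private simulation turns the given plan into a plan for demand $L+D(Y)$ with the same trajectory laws. The additional penalty is at most $c\Delta MRe^{4n-\kappa}$. Our assumption on $\tau$ ensures $\kappa\ge4n+\log(\Delta MR)$, so this is at most $c$.

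**Step 3: The invariant.** We suppress the dependence on $\omega$. For every configuration $y$ on the open rows, we maintain trajectory laws $x_i(y)$ and an imbalance vector $b(y)\in\mathbb R^R$. Write $g(x)\in\mathbb R^R$ for the expected output under a trajectory law $x$. We require two properties.

- **(I1)** The law $x_i(y)$ is obtained by continuing from the realized history of generator $i$ with a local policy. In period $t$, this policy and $b_t(y)$ use $\omega$ and $y$ only up to period $t$.
- **(I2)** On the open rows, $\sum_i g(x_i(y))+b(y)=L+D(y)$.

The plan of Step 2 and its imbalance satisfy both properties initially.

Each step has a random outcome $\chi$ and involves a set $I$ of at most $d+1$ generators. For $i\in I$ it produces laws $x_i^\chi(y)$ that satisfy (I1) and

$$\mathbb E_\chi x_i^\chi(y)=x_i(y).$$

In a state step, $\chi$ is one generator's new state and $x_i^\chi$ is the conditional law. The identity holds because new states are conditionally independent.

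In an action step, the current rows are closed, so the current action distributions $q_i$ do not depend on $y$. The outcome $\chi$ replaces them as in Lemma EC.1, and the continuation after each action is kept. In both cases, the law of $\chi$ depends neither on $y$ nor on future values of $\omega$.

**Step 4: Repair.** Let

$$A(y)=\sum_{i\in I}g(x_i(y)),\qquad A^\chi(y)=\sum_{i\in I}g(x_i^\chi(y)).$$

Their entries lie in $[0,d+1]$. For open rows $\rho,\rho'$, define

$$a_{\rho\rho'}(y)=\tfrac12\big[A_\rho(y^{\rho',+})-A_\rho(y^{\rho',-})\big].$$

Set $\theta=0$ on the closed rows. On the open rows, define $\theta=\theta^\chi(y)$ by

$$(\Delta\,\mathrm{Id}-a)\,\theta=R\,S_k(A-A^\chi)(y).\tag{EC.2}$$

The solution has three properties.

- The absolute row sums of $a$ are at most $(d+1)R/2$, and the right-hand side is at most $(d+1)R$ in the maximum norm. Hence the solution exists, is unique, and satisfies $\|\theta\|_\infty\le2/3$.
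- By (I1), $a$ is block lower triangular by period, and the equations of period $t$ use only information up to $t$. Hence $\theta_\rho$ is known in the period of $\rho$.
- The matrix $a$ does not depend on $\chi$, and $\mathbb E_\chi A^\chi=A$. Hence $\mathbb E_\chi\theta=0$.

For $i\in I$, the new law is $x_i'=S_kx_i^\chi$. For $i\notin I$, set

$$x_i'(y)=\frac1{2R}\sum_{\rho,\pm}\big(1\pm\theta_\rho(y)\big)\,x_i(y^{\rho,\pm}),\tag{EC.3}$$

and define $b'$ from $b$ by the same formula.

Property (I1) is preserved. To implement (EC.3), the generator privately draws a uniform row $\rho$. When the period of $\rho$ arrives, it draws a sign with mean $\theta_\rho(y)$ and acts as though this spike had occurred. Generators in $I$ do the same with a fair sign.

To check (I2), note that before the step, $b$ and the generators outside $I$ together supplied $L+D-A$ on the open rows. Their new total is therefore

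$$L+D(y)+\frac{\Delta}{R}\theta-S_kA(y)-\frac1R\,a\theta.$$

The generators in $I$ add $S_kA^\chi(y)$. By (EC.2), the sum is $L+D(y)$.

The repair adds spikes only to open rows. It therefore leaves the closed coordinates of $b$ unchanged. During action steps, it also leaves the current action distributions unchanged.

**Step 5: Distributions and cost.** Condition on $\omega$. Since $\mathbb E_\chi\theta=0$, every generator satisfies $\mathbb E_\chi x_i'=S_kx_i$. After the last step, $x_i(\emptyset)$ is the point mass at the realized trajectory. The law of that trajectory is thus $\mathbb E_Yx_i^{0}(Y)$, where the superscript denotes the initial plan. With Step 2, this proves Part 1.

Let $P(y)=\sum_th_t(b_t(y))$. Convexity and $\mathbb E_\chi\theta=0$ give $\mathbb E_\chi P'\le S_kP$. The final value $P(\emptyset)$ therefore has expectation at most $\mathbb EP^0(Y)$.

When period $t$ closes, (I2) at $y=\emptyset$ says that its expected imbalance is $b_t(\emptyset)$. This coordinate never changes again. By Lemma EC.1, the realized imbalance differs from it by at most $d$. This adds at most $cdT$ to the penalty, and Step 2 added at most $c$. ∎

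### Proof of Theorem 3

**Step 1: Regret identity.** Keep the information $\omega$ fixed and regard $\bar V$ as a function of the adapted integrable demand. This function is convex and Lipschitz. It therefore has an adapted subgradient $\lambda$ at $L$, with $\|\lambda_t\|_1\le c$.

Take any plan, with expected total output $\bar g$, and any adapted integrable $b$. Applying the subgradient inequality at the demand $\bar g+b$ gives

$$\bar V\le\mathbb E\sum_t\Big[\lambda_t\cdot L_t+\sum_i(C_{i,t}-\lambda_t\cdot g_{i,t})+h_t(b_t)-\lambda_t\cdot b_t\Big].$$

Choosing $b=L-\bar g$ shows that the infimum of the right-hand side equals $\bar V$. This infimum separates over the generators and the $b_t$.

Consider the dynamic program of generator $i$ with period cost $C_{i,t}-\lambda_t\cdot g_{i,t}$. Let $\alpha_{i,t}\in[0,4cT]$ be the cost-to-go of the chosen action minus the optimal cost-to-go, and put $\alpha_i=\sum_t\alpha_{i,t}$. Also define

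$$\gamma_t(b)=h_t(b)-\lambda_t\cdot b-\inf_{b'}\{h_t(b')-\lambda_t\cdot b'\}.$$

The infimum is integrable because $\bar V$ is finite. The function $\gamma_t$ is nonnegative, convex, and $2c$-Lipschitz. Telescoping the Bellman equations shows that every operating policy, with imbalances $b_t$, satisfies

$$\text{cost}-\bar V=\mathbb E\Big[\sum_i\alpha_i+\sum_t\gamma_t(b_t)\Big].\tag{EC.4}$$

The identity also holds for a plan whose demand includes centered noise independent of $\omega$, since that noise is uncorrelated with $\lambda$.

**Step 2: The policy.** For an integer $k\ge1$ to be chosen later, set

$$\vartheta=\frac1{8\sqrt{kT}},\qquad r=5(d+1)\sqrt n,\qquad B=4\sqrt d\,kr,\qquad u=\frac{dB}{\vartheta}.$$

Let the *signals* $\eta_1,\dots,\eta_T$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Fix a plan for the demand $L+u\eta$. Denote its imbalance by $b^\circ_t(\eta)$ and its cost by $\bar V+\Gamma$.

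For $\|\theta\|_\infty\le\vartheta$, let $\mu_\theta$ give a signal $\eta$ the probability $(1+\theta\cdot\eta)/(2d)$. Its mean is $\theta/d$. For a function of the signals $\eta_t,\dots,\eta_T$, let $\Pi_\theta$ integrate out the first signal with respect to $\mu_\theta$.

Under our policy, each generator follows the plan with its own signal sequence. Period $t$ has three phases:

1. Process the new states one at a time.
2. Choose a bias $\theta_t$.
3. Apply Lemma EC.1 to the pairs (signal, action). For each generator, the signal has law $\mu_{\theta_t}$ and the action follows the plan.

To specify $\theta_t$, condition on $\omega$ and fix a row. Let $F_i$ be the expected output of generator $i$ in that row, given its present position, as a function of its remaining signals. During Phase 3, the position includes the current distribution $q_i$. We have $0\le F_i\le1$. In Phases 1 and 3, $F_i$ changes by martingale increments. In Phase 2, it is replaced by $\Pi_{\theta_t}F_i$.

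Let the *reference* be the function that initially equals $\sum_iF_i$ and is changed only by the operators $\Pi_{\theta_t}$. The *error* of the row is $\sum_iF_i$ minus the reference.

At the start of Phase 2 of period $t$, the errors of its $d$ rows form a function $E_t(\eta_t)\in\mathbb R^d$. This function depends only on information available to the operator. Call the period *good* if $\max_\eta\|E_t(\eta)\|_\infty\le B$. In a good period, choose $\theta_t$ to solve

$$\theta=-\frac du\,\Pi_\theta E_t.\tag{EC.5}$$

The right-hand side maps $[-\vartheta,\vartheta]^d$ into itself and has Lipschitz constant at most $dB/u=\vartheta<1$. Hence the solution exists and is unique. In any other period, set $\theta_t=0$.

**Step 3: A norm for the errors.** We define a Hilbert norm on real functions of the remaining signals recursively. With no signals left, it is the absolute value. Otherwise, let $a$ be the uniform average of $F$ over its first signal, and let $w^2$ be the uniform average of $\|F(\eta,\cdot)-a\|^2$. Set

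$$\|F\|^2=\|a\|^2+\tfrac12w^2.$$

By induction, this norm is at most the uniform $L^2$ norm, and hence at most the maximum norm. Since $\|\Pi_\theta F-a\|\le\vartheta w$, the Cauchy–Schwarz inequality gives

$$\|\Pi_\theta F\|^2\le(1+2\vartheta^2)\|F\|^2.\tag{EC.6}$$

Now suppose $0\le F\le1$. Using $\|a\|\le1$ and $\vartheta\le1/8$, we obtain

$$\|F\|^2-\|\Pi_\theta F\|^2\le\tfrac12w^2+2\vartheta w,$$

$$\sum_\eta\mu_\theta(\eta)\|F(\eta,\cdot)\|^2-\|F\|^2\ge\tfrac38w^2-2\vartheta w.$$

Since $(w-5\vartheta)^2\ge0$, these inequalities imply

$$\|F\|^2-\|\Pi_\theta F\|^2\le4\Big(\sum_\eta\mu_\theta(\eta)\|F(\eta,\cdot)\|^2-\|F\|^2\Big)+25\vartheta^2.\tag{EC.7}$$

Let $F$ be the value of $F_i$ before Phase 2, and let $F^+$ be its value after Phase 3. Given the generator's signal $\eta$, the mean of $F^+$ is $F(\eta,\cdot)$. By Jensen's inequality and (EC.7), the expected sum of squared martingale increments in Phase 3 is

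$$\mathbb E\|F^+\|^2-\|\Pi_\theta F\|^2\le5\big(\mathbb E\|F^+\|^2-\|F\|^2\big)+25\vartheta^2.$$

In Phase 1, or in the remainder of a Phase 3 already under way, the corresponding sum equals the expected increase of $\|F_i\|^2$. We add these bounds and use $0\le\|F_i\|^2\le1$. From any stopping time onward, the conditional expected sum of squared martingale increments of $F_i$ is then at most

$$5+25T\vartheta^2\le6.\tag{EC.8}$$

**Step 4: Periods are good with high probability.** Divide the error of a row by $(1+2\vartheta^2)^{j/2}$, where $j$ is the number of biases applied so far, and call the result $X$. It starts at zero. By (EC.6), it evolves through predictable linear contractions and martingale increments.

Each increment involves at most $d+1$ generators, so its norm is at most $d+1$. By (EC.8), the conditional expected sum of squared increments after any stopping time is at most $6(d+1)n$.

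At a stopping time, start a process $Z$ at zero and give it the same subsequent contractions and increments as $X$. Then $\|X\|$ never exceeds its value at the stopping time plus $\|Z\|$. Moreover, $\|Z\|^2$ minus the accumulated squared increments is a supermartingale. By optional stopping, the conditional probability that $\|Z\|$ ever reaches $4(d+1)\sqrt n$ is at most $1/2$.

When $\|X\|$ first exceeds a multiple of $r$, it overshoots by at most $d+1$. It therefore exceeds the next multiple with conditional probability at most $1/2$. Hence

$$\mathbb P\big(\sup\|X\|>kr\big)\le2^{-k}.$$

The normalizing factor is at most $e^{1/64}$. For a function of one signal, the maximum norm is at most $3\sqrt d$ times our norm. Since $3\sqrt d\,e^{1/64}kr\le B$, each period is good with probability at least $1-d2^{-k}$.

**Step 5: Cost.** Let $\eta_{i,t}$ be the signals of generator $i$, and put $\Lambda_i=\prod_t(1+\theta_t\cdot\eta_{i,t})$. Each term $\theta_t\cdot\eta_{i,t}$ lies in $[-\vartheta,\vartheta]$ and has conditional mean at most $\vartheta^2$. The Azuma–Hoeffding inequality and $\log2-T\vartheta^2>1/2$ give

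$$\mathbb P(\Lambda_i>2)\le e^{-8k}.\tag{EC.9}$$

Weighting probabilities by $1/\Lambda_i$ makes each signal of generator $i$ conditionally uniform. It leaves that generator's action rule and transition law unchanged. Thus $\mathbb E[\alpha_i/\Lambda_i]=\mathbb E^\circ\alpha_i$, where $\mathbb E^\circ$ refers to the plan. Since $0\le\alpha_i\le4cT^2$,

$$\mathbb E\alpha_i\le2\,\mathbb E^\circ\alpha_i+4cT^2e^{-8k}.\tag{EC.10}$$

Next, freeze the realized biases and let $\bar b_t$ be the mean of $b_t^\circ(\eta)$ under the product measure $\bigotimes_j\mu_{\theta_j}$. After Phase 2, the reference for period $t$ equals $L_t+u\theta_t/d-\bar b_t$. In a good period, (EC.5) then makes the expected total output equal to $L_t-\bar b_t$. In any other period, it differs from this value by at most $n$. By Lemma EC.1, the realized imbalance satisfies

$$\|b_t-\bar b_t\|_\infty\le d+n\,\mathbf 1\{t\text{ is not good}\}.\tag{EC.11}$$

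The bound (EC.9) also holds under the frozen product measure. For fixed $\omega$, the values of $\gamma_t(b_t^\circ(\eta))$ lie in an interval of length at most $2c(2u+n)$. We apply the argument for (EC.10) to this function minus its minimum, and then use Jensen's inequality. This gives

$$\gamma_t(\bar b_t)\le2\,\mathbb E^\circ[\gamma_t(b^\circ_t)\mid\omega]+2c(2u+n)e^{-8k}.\tag{EC.12}$$

Inserting (EC.10)–(EC.12) into (EC.4) yields

$$V-\bar V\le2\Gamma+2cdT+c\Big[\big(4nT^2+2T(2u+n)\big)e^{-8k}+2dnT\,2^{-k}\Big].$$

We have $u=O_d(k^{3/2}\sqrt{nT})$. The bracket is therefore at most one for a suitable $k=O_d(\log(2nT))$.

Finally, a signal $\pm e_j$ can be turned into a standard Gaussian vector. Draw independent standard Gaussians and give coordinate $j$ the sign of the signal. The conditional mean of this vector is $\sqrt{2/\pi}$ times the signal. By (EC.1), the infimum of $\Gamma$ over plans is at most $\bar V(\sqrt{\pi/2}\,u)-\bar V$. By convexity, twice this quantity is at most $\bar V(\sqrt{2\pi}\,u)-\bar V$. Hence

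$$V\le\bar V(\sqrt{2\pi}\,u)+c(2dT+1),$$

and monotonicity in $\tau$ completes the proof. ∎

## EC.3. Proof of Corollary 1

Fix $z$, and with it the information. Theorem 1 applies with $\tau=K_1T\sqrt n$, so it suffices to bound $\bar V(\tau)-\bar V$.

**Part 1.** Take any plan for the relaxation without dither, and run it on the observations obtained by replacing $G$ with $G+\tau N$. This is possible in both regimes. Conditional on its input, with demand path $\ell$, its cost is $\sum_th_t(\ell_t)$ plus a function of the input that is bounded by $2cnT$ in absolute value.

In distribution, $G=G_0+\sigma N'$, where $N'$ is standard Gaussian and independent of $G_0$. Adding dither replaces $\sigma$ with $\sqrt{\sigma^2+\tau^2}$. With $v=\tau^2/\sigma^2$, the relative entropy of the new input law with respect to the old one is at most

$$\tfrac T2\big(v-\log(1+v)\big)\le\tfrac14Tv^2.$$

By Pinsker's inequality, their total variation distance is at most $v\sqrt{T/8}$. The expectation of the bounded part thus increases by at most $\sqrt2\,cnT^{3/2}\tau^2/\sigma^2$. The expectation of $\sum_th_t(\ell_t)$ increases by at most

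$$cT\big(\sqrt{\sigma^2+\tau^2}-\sigma\big)\le\frac{cT\tau^2}{2\sigma}.$$

Substituting $\tau$ proves the claim.

**Part 2.** The information does not depend on $z$, and (1) is jointly convex in the plan and in $z$. Hence $\bar J$ is convex.

Put $p=\sqrt{1+\tau^2/\sigma^2}$. Each generator privately adds to $G+\tau N$ an independent centered Gaussian vector with covariance $\tau^2(\Sigma/\sigma^2-I)\succeq0$. The result has the form $m+p(G'-m)$, where $G'$ has the law of $G$ and is independent of $H$. The generator then follows a plan for $(G',H)$. We have

$$G+\tau N-\mathbb E[G'\mid G,N]=(p-1)\,\mathbb E[G'-m\mid G,N].$$

By (EC.1),

$$\bar V(\tau)-\bar V\le c(p-1)Ts\le\frac{cTs\,\tau^2}{2\sigma^2}.$$

Substituting $\tau$ proves the claim.

If $\bar z$ minimizes $\bar J$ and $\varepsilon$ is either bound, then $J(\bar z)\le\bar J(\bar z)+\varepsilon\le\inf_zJ(z)+\varepsilon$. ∎

## EC.4. Proofs of Propositions

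### Proof of Proposition 1

Given an operating policy, let each generator privately simulate the operator and all other generators. This gives a plan with the same trajectory laws conditional on $\omega$. Jensen's inequality then yields $\bar V\le V$.

A plan may ignore $N$, and a plan that uses $N$ can simulate it privately. Thus $\bar V(0)=\bar V$ by (EC.1). With information $(\omega,N)$, the cost is jointly convex in the plan and in $\tau\in\mathbb R$. Hence $\bar V(\tau)$ is convex. It is even by the symmetry of $N$, and therefore nondecreasing for $\tau\ge0$. ∎

### Proof of Proposition 2

Call a generator *unreliable* if it has no cost and produces either 1 in all periods or 0 in all periods, each with probability $1/2$. For $n$ such generators, let $X$ be their total output in one period minus $n/2$. Then $X$ is symmetric, $\mathbb EX^2=n/4$, and $\mathbb EX^4\le3n^2/16$. By Hölder's inequality,

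$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt n}{7}.$$

**Part 1.** Let $L_t=n$. Take $n$ unreliable generators and $n$ hydro generators. A hydro generator chooses its output from a fine grid in $[0,1]$ and pays $c$ per unit of cumulative output above $T/2$.

The demand left after the unreliable generators totals $T(n/2-X)$, and only $nT/2$ of it can be served for free. Every further unit costs at least $c$, whether or not it is served. Thus $V\ge cT\sqrt n/7$.

In the dithered relaxation, let $W_t$ be $\tau N_t$ clipped to $[-n/2,n/2]$. Let each hydro generator produce $1/2+W_t/n$. Up to an arbitrarily small grid error, the cost is

$$c\,\mathbb E\Big(\sum_tW_t\Big)^++cT\,\mathbb E\big(|\tau N_1|-n/2\big)^+\le\frac{c\tau\sqrt T}{2}+\frac{cT\tau^2}{2n}\le cT\sqrt n\Big(\frac1{14}+\frac1{98}\Big).$$

The claim follows because $1/7-1/14-1/98>1/20$.

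**Part 2.** Take $n$ free generators with outputs in $\{0,1\}$, and let $L_t=(n+1)/2$. Since $n$ is even, $V=cT/2$. The relaxation can supply any demand in $[0,n]$, so

$$\bar V(\tau)\le cT\,\mathbb E\big(|\tau N_1|-(n-1)/2\big)^+.$$

This tends to zero when $\tau=O(\sqrt n)$.

**Part 3.** Take $n$ unreliable generators and demand $n/2+\sigma Z$, with $Z$ standard Gaussian. For $\psi(x)=\mathbb E|\sigma Z-x|$, we have

$$V-\bar V=c\,\mathbb E[\psi(X)-\psi(0)].$$

The function $\psi$ is even and convex, and $\psi''\ge0.48/\sigma$ on $[-\sigma,\sigma]$. Moreover,

$$\mathbb E\big[X^2\mathbf 1\{|X|\le\sqrt n\}\big]\ge\frac n4-\frac{\mathbb EX^4}{n}\ge\frac n{16}.$$

Hence $V-\bar V\ge0.24\,cn/(16\sigma)\ge cn/(70\sigma)$. ∎
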